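# Online Learning beyond the Stability Threshold: Restarts and Dynamic Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In continuous online learning, the loss in each round is determined by the learner's own decision. Efficient algorithms with sublinear dynamic regret are known when the sensitivity $\beta$ of the losses is at most their strong convexity $\alpha$. Beyond this threshold the general problem is PPAD-hard. We show that the threshold disappears when the decision acts through a data distribution that is Lipschitz in the sense of KL divergence. This covers finite-horizon imitation learning with softmax or Gaussian policies and arbitrary dynamics.

For every value of $\lambda=\beta/\alpha$, stochastic gradient descent with a restart rule has dynamic regret $\tilde O(N^{1-2/(\lambda^2+2)})$, independently of the dimension. For $\lambda>2$, every algorithm suffers $\Omega(N^{1-2/(\lambda^2-2)})$, even with exact feedback. The upper bound rests on a reduction: any algorithm with logarithmic static regret approaches each equilibrium, stable or not, with inverse-polynomial probability. If KL divergence is weakened to squared Hellinger distance, regret can remain linear for exponentially many rounds.

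## 1 INTRODUCTION

Many learning algorithms generate the data on which they are trained. Cheng, Lee, Goldberg and Boots (2020) model this as Continuous Online Learning (COL). In round $n$ the learner plays $x_n$ in a convex set $\mathcal X$ and faces the loss $f_{x_n}(\cdot)$, where $f$ is a fixed, unknown bifunction. Performance is measured by the dynamic regret

$$\mathrm{Regret}^d_N=\sum_{n=1}^N\rho(x_n),\qquad \rho(x):=f_x(x)-\min_{y\in\mathcal X}f_x(y).$$

A point with $\rho(x)=0$ is an *equilibrium*. In imitation learning, it is a policy that is optimal on its own state distribution.

Cheng et al. call $f$ $(\alpha,\beta)$-regular if $f_x(\cdot)$ is $\alpha$-strongly convex and $x\mapsto\nabla f_x(y)$ is $\beta$-Lipschitz. They give efficient algorithms for $\beta\le\alpha$ and observe that one for all $\beta>\alpha$ would solve general fixed-point problems. Anagnostides et al. (2026) later proved that hardness begins immediately above the threshold.

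This leaves the motivating application unresolved. In imitation learning, $\beta$ grows with the horizon, and nothing keeps it below $\alpha$. We show that such problems nevertheless admit efficient algorithms, because they satisfy a stronger form of continuity than the definition above records.

### 1.1 Definition of KL-Regular COL

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, and let $\alpha,G,B>0$.

**Definition 1.** A COL problem is *$(\alpha,G,B)$-KL-regular* if there are a Markov kernel $x\mapsto p_x$ and a measurable map $g(z,y)$ such that, for all $x,y\in\mathcal X$:

1. $f_x(\cdot)$ is differentiable and $\alpha$-strongly convex;
2. $\nabla f_x(y)=\mathbb E_{z\sim p_x}[g(z,y)]$ and $\mathbb E_{z\sim p_x}\|g(z,y)\|^2\le G^2$;
3. $\mathrm{KL}(p_x\|p_y)\le \frac{B^2}{2}\|x-y\|^2$.

The typical case is $f_x(y)=\mathbb E_{z\sim p_x}[c(z,y)]$ with $g=\nabla_y c$. In round $n$, a fresh sample $z_n\sim p_{x_n}$ is drawn. Our algorithm observes only $g_n=g(z_n,x_n)$. Throughout, we write

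$$\beta:=GB,\qquad \lambda:=\beta/\alpha .$$

Proposition 1 shows that the problem is $(\alpha,\beta)$-regular. No smoothness constant for $f_x(\cdot)$ is needed.

### 1.2 Examples

**Imitation learning.** Let $z$ be a trajectory of $H$ steps generated by a policy $\pi_x$, and let $c(z,y)$ be the regularized imitation loss of $\pi_y$ along $z$ (Ross et al., 2011). Suppose that $\mathrm{KL}(\pi_x(\cdot|s)\|\pi_y(\cdot|s))\le \frac{b^2}{2}\|x-y\|^2$ in every state $s$. The transition probabilities cancel in the chain rule for KL divergence, so condition 3 holds with $B=b\sqrt H$ for any dynamics.

A Gaussian policy $\mathcal N(\Phi(s)x,\sigma^2I)$ with $\|\Phi(s)\|\le1$ has $b=1/\sigma$. A softmax policy with features of norm at most one has $b=1$, because its log-partition function is $1$-smooth.

**Fitted Q-iteration.** Consider ridge-regularized linear Q-functions with features of norm at most one, bounded rewards, discount $\gamma$, and a fixed exploration distribution. Add independent $\mathcal N(0,\sigma^2)$ noise to each regression target. This changes the squared loss only by a constant. The law of (state, action, target) then satisfies condition 3 with $B=\gamma/\sigma$.

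**Performative prediction.** Here $p_x$ is the population's response to a model $x$, and equilibria are the performatively stable points of Perdomo et al. (2020).

### 1.3 Main Results

Let $\mathcal R_N$ be the minimax expected dynamic regret over $(\alpha,G,B)$-KL-regular problems, for the worst dimension and decision set. We prove

$$c_\lambda\,\frac{G^2}{\alpha}\,N^{1-\frac{2}{\lambda^2-2}}\ \le\ \mathcal R_N\ \le\ C(1+\lambda)^4\,\frac{G^2}{\alpha}\,N^{1-\frac{2}{\lambda^2+2}}\,(1+\ln N)^5 .$$

The upper bound holds for all $\lambda$ and uses one stochastic gradient and one projection per round (Theorem 2). The lower bound holds for $\lambda>2$, even with exact feedback and unlimited computation (Theorem 3). Thus the minimax exponent is $1-2/\lambda^2+O(\lambda^{-4})$ as $\lambda\to\infty$.

The mechanism is a reduction from dynamic to static regret that needs no relation between $\alpha$ and $\beta$ (Theorem 1). We also show that Hellinger or total-variation continuity cannot replace condition 3 (Theorem 4). Finally, sublinear regret survives without strong convexity (Corollary 3).

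## 2 RELATED WORK

Convergence guarantees for online imitation learning assume a small ratio $\beta/\alpha$ (Cheng and Boots, 2018; Lee et al., 2018; Cheng et al., 2020). The same holds for retraining and stochastic gradient methods in performative prediction (Perdomo et al., 2020; Mendler-Dünner et al., 2020). Mofakhami et al. (2023) measure sensitivity in $\chi^2$ divergence, but also use it to obtain a contraction.

Diakonikolas (2025) finds $\epsilon$-fixed points of maps with Lipschitz constant $1+O(\epsilon)$. Anagnostides et al. (2026) prove PPAD-hardness and exponential query bounds at this order of expansion under Wasserstein sensitivity. Our results are consistent with theirs. Their point-mass distributions violate condition 3, and Gaussian versions of their instances have $\lambda$ of order at least $\sqrt d$.

Farina and Perdomo (2026a,b) avoid sensitivity assumptions by returning a mixture of models that is stable on average. This does not make $\rho$ small at any individual model, which is what dynamic regret requires.

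Our argument combines several known ideas. The change-of-measure inequality is standard in bandit lower bounds (Garivier et al., 2019), and the link between cumulative KL risk and metric entropy is classical (Yang and Barron, 1999). Guessing a sample from an unknown equilibrium underlies the algorithms of Lipton et al. (2003) and Daskalakis and Papadimitriou (2009) for bimatrix games. Here the learner's iterates do the guessing, and they improve quickly enough that $m$ samples cost only $O(\log m)$ in divergence.

## 3 PRELIMINARIES

**Notation.** The norm is Euclidean, $\Pi$ is the projection onto $\mathcal X$, and $\nabla f_x(y)$ is the gradient in $y$. The best response is $T(x)=\arg\min_{y\in\mathcal X}f_x(y)$. Strong convexity gives $\rho(x)\le G^2/(2\alpha)$.

**Regularity.** Definition 1 is a special case of the setting of Cheng et al.

**Proposition 1.** *A KL-regular problem satisfies*

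$$\int\big(\sqrt{dp_x}-\sqrt{dp_{x'}}\big)^2\le \tfrac{B^2}{4}\|x-x'\|^2. \tag{1}$$

*Conditions 1 and 2, together with (1), imply $(\alpha,\beta)$-regularity.*

**Equilibria.** The map $T$ is continuous, so the set $X^\star$ of equilibria is non-empty by Brouwer's theorem. For a fixed $x^\star\in X^\star$, define

$$\Delta(x):=f_{x^\star}(x)-f_{x^\star}(x^\star)\ \ge\ \tfrac\alpha2\|x-x^\star\|^2. \tag{2}$$

The next estimate is a variant of Theorem 4 of Cheng et al. (2020).

**Proposition 2.** *For all $x,a\in\mathcal X$,*

$$\rho(x)\le(1+\lambda)^2\Delta(x),\qquad f_x(T(a))-\min_y f_x(y)\le\frac{\beta^2}{2\alpha}\|x-a\|^2 .$$

Proofs for this section and the next are in Appendix A.

## 4 REDUCTION BY CHANGE OF MEASURE

Fix an online algorithm and an equilibrium $x^\star$. In the *true run*, $z_n$ is drawn from $p_{x_n}$. In the *frozen run*, the same algorithm receives independent samples from $p_{x^\star}$. The frozen run is ordinary stochastic optimization of $f_{x^\star}$, whose minimizer is $x^\star$. It is used only in the analysis.

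**Theorem 1.** *Suppose that the frozen run satisfies $\mathbb E\sum_{n=1}^m\Delta(x_n)\le S_m$, and let $t\ge2$. With probability at least*

$$\frac14\exp\Big(-\frac{t}{t-1}\cdot\frac{B^2S_m}{\alpha}\Big),$$

*the true run satisfies both*

$$\mathrm{Regret}^d_m\le(1+\lambda)^2\,t\,S_m\qquad\text{and}\qquad\Big\|\frac1m\sum_{n=1}^mx_n-x^\star\Big\|^2\le\frac{2tS_m}{\alpha m}.$$

Any static regret bound on the sampled losses can serve as $S_m$. The key point is that small static regret keeps the frozen iterates near $x^\star$. The distributions they would have induced are then close to the one actually used, so the two runs are hard to distinguish.

Logarithmic static regret therefore gives inverse-polynomial success probability. This includes follow-the-leader on strongly convex Lipschitz losses, which is the update in DAgger. Consider in particular projected gradient descent,

$$x_{n+1}=\Pi\Big(x_n-\frac{g_n}{\alpha n}\Big). \tag{3}$$

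**Corollary 1.** *For every $x^\star\in X^\star$ and every starting point, the average of the first $m$ iterates of (3) is within $(2+\ln m)G/(\alpha\sqrt m)$ of $x^\star$ with probability at least $\frac14(e^2m)^{-\lambda^2/2}$. Consequently, $X^\star$ has upper box dimension at most $\lambda^2$.*

The corollary includes repelling equilibria. Under nondegenerate noise, stochastic approximation converges to such points with probability zero (Pemantle, 1990). Here the probability of being near them decays only polynomially, so restarts can find them.

## 5 DYNAMIC REGRET BY RESTARTS

To obtain a regret bound, the learner must abandon unsuccessful runs cheaply and make continued use of a successful one. Both can be done by watching how far the iterates move.

### 5.1 Algorithm

Let $M=N^{2/(\lambda^2+2)}$. If $M<e^2$, play arbitrarily. Otherwise, let $m=2^J$ be the largest power of two with $m\le M/e^2$, and set

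$$\ell=J+2,\qquad \Gamma^2=3000\,(1+\lambda)\,\ell^4G^2 .$$

The procedure $\mathrm{Block}(a,k,h)$, for $h\le k$, sets $x_k=a$ and runs (3) for $n=k,\dots,k+h-1$. Here $n$ is an internal counter. The block *aborts* as soon as

$$\|x_{n+1}-a\|>\frac{\Gamma\sqrt{n-k+1}}{\alpha k}. \tag{4}$$

If this never happens, the block *completes*. The learner repeats the following trial until $N$ rounds have been played.

> **Search.** Set $a$ to a fixed initial point. For $k=1,2,4,\dots,m/2$, run $\mathrm{Block}(a,k,k)$. If it aborts, end the trial. Otherwise, set $a\leftarrow x_{2k}$.
>
> **Hold.** Repeatedly run $\mathrm{Block}(a,m,\lceil m/(1+\lambda)\rceil)$ from the same point $a$. End the trial when more of these blocks have aborted than completed.

When $m=1$, the search phase is empty.

### 5.2 Stochastic First-Order Feedback

**Theorem 2.** *There is an absolute constant $C$ such that, on every $(\alpha,G,B)$-KL-regular problem, this algorithm satisfies*

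$$\mathbb E[\mathrm{Regret}^d_N]\le C(1+\lambda)^4\,\frac{G^2}{\alpha}\cdot\frac NM\,(1+\ln M)^5,\qquad M=N^{2/(\lambda^2+2)}.$$

The proof is in Appendix B. Rule (4) makes the expected regret of every block polylogarithmic, wherever it starts. The change of measure shows that about $m^{\lambda^2/2}$ trials suffice to reach one that never ends. The hold phases use about $N/m$ blocks in total, and our choice of $m$ balances these two counts.

For fixed $\lambda$, a uniformly chosen played point has expected gap at most $\epsilon$ after $\tilde O\big((G^2/(\alpha\epsilon))^{1+\lambda^2/2}\big)$ gradient steps. Substituting $B=b\sqrt H$ gives the result for imitation learning.

**Corollary 2.** *Consider the imitation problem of Section 1.2, with losses satisfying conditions 1 and 2. For every MDP, expert and horizon, restarted gradient descent with one rollout per round has expected dynamic regret $\tilde O(N^{\lambda^2/(\lambda^2+2)})$, where $\lambda^2=Hb^2G^2/\alpha^2$. The bound has no further dependence on the numbers of states, actions or parameters.*

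## 6 HARDNESS

Both lower bounds allow a randomized learner that knows the sample loss $c$ and observes the entire distribution $p_{x_n}$ in each round. Proofs are in Appendix C.

### 6.1 The Exponent

**Theorem 3.** *Let $\lambda=GB/\alpha>2$. There are $c_\lambda>0$ and a cube $\mathcal X$ of dimension $\lceil\lambda^2\rceil-1$ with the following property. For every $N$ and every learner, some $(\alpha,G,B)$-KL-regular problem on $\mathcal X$ has*

$$\mathbb E[\mathrm{Regret}^d_N]\ge c_\lambda\,\frac{G^2}{\alpha}\,N^{1-2/(\lceil\lambda^2\rceil-2)} .$$

The proof embeds general Brouwer problems of any dimension below $\lambda^2$. Together with Corollary 1, this identifies $\lambda^2$ as the effective dimension of the class.

### 6.2 The Divergence

For smooth families, condition 3 and inequality (1) express the same infinitesimal bound on Fisher information. They also give the same $\beta$. Their algorithmic consequences are nevertheless very different.

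**Theorem 4.** *There are absolute constants $B_0,c,d_0>0$ with the following property. Let $d\ge d_0$ and $N\le e^{cd}$. For every learner, there is a problem on the unit ball of $\mathbb R^d$ that satisfies conditions 1 and 2 with $\alpha=1$ and $G=3$, satisfies (1) with $B=B_0$, and has*

$$\mathbb E[\mathrm{Regret}^d_N]\ge 2^{-14}N .$$

Inequality (1) implies Lipschitz continuity in total variation, so that assumption is insufficient as well.

### 6.3 Remark

Theorems 2 and 3 leave an additive gap of at most four in the denominator of the exponent. The parameter $\beta=GB$ can exceed the best Lipschitz constant of a particular instance, and our algorithm needs to know $\alpha$, $G$ and $B$. Also, Theorem 3 concerns unknown distribution maps. In imitation learning the policy densities are known, so importance weighting may improve the statistical rate.

## 7 EXTENSIONS

Since Theorem 2 allows every ratio $\beta/\alpha$, an arbitrarily weak regularizer is enough to apply it. This removes the need for strong convexity.

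**Corollary 3.** *Suppose that $f_x(\cdot)$ is convex and differentiable, conditions 2 and 3 hold, and $\mathcal X$ has diameter $D>0$. For all $N$ above a threshold depending only on $BD$, the algorithm applied to regularized losses achieves*

$$\mathbb E[\mathrm{Regret}^d_N]\le 2\,GBD^2\,N\sqrt{\frac{\ln\ln N}{\ln N}} .$$

The proof is in Appendix D.

## 8 CONCLUSION

When decisions act through KL-regular data, the ratio $\beta/\alpha$ determines the exponent of dynamic regret, and no finite ratio prevents efficient learning. Restarted stochastic gradient descent attains the optimal exponent to leading order. The exact exponent remains open, as does the best use of known policy densities in imitation learning.

## A Complete Proofs of Sections 3 and 4

### A.1 Proof of Proposition 1

Let $p,q$ be densities of $p_x,p_{x'}$ with respect to a common measure. Pointwise,

$$(p-q)\ln(p/q)\ge4(\sqrt p-\sqrt q)^2 .$$

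The left side integrates to $\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)\le B^2\|x-x'\|^2$, which proves (1). By Cauchy–Schwarz,

$$\|\nabla f_x(y)-\nabla f_{x'}(y)\|\le\Big(\int(\sqrt p-\sqrt q)^2\Big)^{1/2}\Big(\int\|g(\cdot,y)\|^2(\sqrt p+\sqrt q)^2\Big)^{1/2}\le\frac B2\|x-x'\|\cdot2G .\qquad\blacksquare$$

### A.2 Proof of Proposition 2

The function $f_x-f_a$ is $\beta\|x-a\|$-Lipschitz. Hence

$$f_x(w)-f_x(y)\le f_a(w)-f_a(y)+\beta\|x-a\|\,\|w-y\|. \tag{5}$$

Take $a=x^\star$ and $w=x$, and write $r=\|x-x^\star\|$ and $s=\|y-x^\star\|$. By (2),

$$f_x(x)-f_x(y)\le\Delta(x)-\tfrac\alpha2s^2+\beta r(r+s)\le\Delta(x)+\beta r^2+\frac{\beta^2r^2}{2\alpha}\le(1+\lambda)^2\Delta(x).$$

For the second claim, take $w=T(a)$ in (5). Use $f_a(w)-f_a(y)\le-\frac\alpha2\|w-y\|^2$ and maximize over $\|w-y\|$. $\blacksquare$

### A.3 Proof of Theorem 1

Let $P$ and $Q$ be the laws of the algorithm's random seed and the samples $z_1,\dots,z_m$ in the true and frozen runs, respectively. The iterates are the same functions of these variables under both laws.

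**Lemma 1.** *Under the hypothesis of Theorem 1, every event $E$ with $Q(E)\ge1-1/t$ satisfies*

$$P(E)\ge\frac14\exp\Big(-\frac t{t-1}\cdot\frac{B^2S_m}\alpha\Big).$$

*Proof.* By the chain rule, condition 3 and (2),

$$\mathrm{KL}(Q\|P)=\sum_{n=1}^m\mathbb E_Q\,\mathrm{KL}(p_{x^\star}\|p_{x_n})\le\frac{B^2}2\sum_{n=1}^m\mathbb E_Q\|x_n-x^\star\|^2\le\frac{B^2S_m}\alpha .$$

Apply data processing to the indicator of $E$. Since binary entropy is at most $\ln2$,

$$\mathrm{KL}(Q\|P)\ge Q(E)\ln\frac1{P(E)}-\ln2 .$$

Rearranging and using $1/Q(E)\le t/(t-1)\le2$ proves the claim. $\blacksquare$

Now let $E=\{\sum_{n\le m}\Delta(x_n)\le tS_m\}$. Markov's inequality gives $Q(E)\ge1-1/t$. On $E$, the regret bound follows from Proposition 2, and the distance bound follows from (2) and convexity of the squared norm. $\blacksquare$

### A.4 Proof of Corollary 1

We use the standard calculation of Hazan et al. (2007). For $y\in\mathcal X$, nonexpansiveness of $\Pi$ gives

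$$\langle g_n,x_n-y\rangle\le\frac{\alpha n}2\big(\|x_n-y\|^2-\|x_{n+1}-y\|^2\big)+\frac{\|g_n\|^2}{2\alpha n}.$$

Summing from $k$ to $\tau$ yields

$$\sum_{n=k}^\tau\Big(\langle g_n,x_n-y\rangle-\frac\alpha2\|x_n-y\|^2\Big)\le\frac\alpha2\Big((k-1)\|x_k-y\|^2-\tau\|x_{\tau+1}-y\|^2\Big)+\sum_{n=k}^\tau\frac{\|g_n\|^2}{2\alpha n}. \tag{6}$$

Set $k=1$, $\tau=m$ and $y=x^\star$, and take expectations in the frozen run. This shows that $S_m=G^2(1+\ln m)/(2\alpha)$ is admissible. Lemma 1 with $t=2+\ln m$ then gives, for the iteration (3),

$$Q(E)\ge1-\frac1{2+\ln m}\quad\Longrightarrow\quad P(E)\ge\frac14(e^2m)^{-\lambda^2/2}. \tag{7}$$

Theorem 1 with the same $t$ gives the first claim, with radius $r_m=(2+\ln m)G/(\alpha\sqrt m)$.

If equilibria are at pairwise distances greater than $2r_m$, the events that the average iterate lies within $r_m$ of them are disjoint. There are therefore at most $4(e^2m)^{\lambda^2/2}$ such equilibria. Letting $m\to\infty$ proves the dimension bound. $\blacksquare$

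## B Complete Proofs of Section 5

If $M<e^2$, Theorem 2 follows from $\rho\le G^2/(2\alpha)$. Assume otherwise, and fix $x^\star\in X^\star$. Below, $k\le m$ is a power of two and $1\le h\le k$.

### B.1 The Regret of a Block

**Lemma 2.** *For every $a\in\mathcal X$, the expected dynamic regret of $\mathrm{Block}(a,k,h)$ in the true run is at most $3(1+\lambda)^2\Gamma^2/\alpha$.*

*Proof.* Let $\tau$ be the counter value in the last round of the block. It is a bounded stopping time. Write $t=\tau-k+1$ and $y=T(a)$.

Every played point satisfies $\|x_n-a\|\le\Gamma/(\alpha\sqrt k)$. By strong convexity and Proposition 2,

$$\rho(x_n)\le\langle\nabla f_{x_n}(x_n),x_n-y\rangle-\frac\alpha2\|x_n-y\|^2+\frac{\lambda^2\Gamma^2}{2\alpha k}.$$

Sum over $k\le n\le\tau$. The event $\{n\le\tau\}$ is determined before $z_n$ is drawn, so in expectation we may replace $\nabla f_{x_n}(x_n)$ by $g_n$ and apply (6).

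For any $0\le A<\tau$ and any vector $x$, maximizing over $y$ shows that

$$A\|a-y\|^2-\tau\|x-y\|^2\le\frac{A\tau}{\tau-A}\|x-a\|^2 .$$

Take $A=k-1$. Since $\tau<2k$, the first term on the right of (6) is at most $\alpha k^2\|x_{\tau+1}-a\|^2/t$.

The block did not abort before its last step, so $\|x_{\tau+1}-a\|\le(\Gamma\sqrt t+\|g_\tau\|)/(\alpha k)$. That term is therefore at most $\frac2\alpha(\Gamma^2+\|g_\tau\|^2/t)$. Moreover,

$$\mathbb E\frac{\|g_\tau\|^2}t\le\mathbb E\sum_{n=k}^\tau\frac{\|g_n\|^2}{n-k+1}\le G^2(1+\ln k)\le G^2\ell .$$

The last sum in (6) has expectation at most $G^2/(2\alpha)$. The expected regret is thus at most

$$\frac1\alpha\Big(\frac{\lambda^2\Gamma^2}2+2\Gamma^2+2G^2\ell+\frac{G^2}2\Big)\le\frac{3(1+\lambda)^2\Gamma^2}\alpha .\qquad\blacksquare$$

### B.2 The Probability of Aborting

Define

$$q_k(a):=\frac{41\,\ell\,\big(G^2+2(1+\lambda)\alpha k\,\Delta(a)\big)}{\Gamma^2}.$$

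**Lemma 3.** *In the frozen run, $\mathrm{Block}(a,k,h)$ aborts with probability at most $q_k(a)$. The same holds in the true run if $\lambda(h-1)\le k$.*

*Proof.* Continue the iteration without aborting, and let $s_t=\|x_{k+t}-a\|$. At $x=x_{k+t}$, convexity gives

$$\langle\nabla f_{x^\star}(x),a-x\rangle\le\Delta(a).$$

Replacing $\nabla f_{x^\star}(x)$ by $\nabla f_x(x)$ adds at most

$$\beta\|x-x^\star\|\,s_t\le\tfrac32\beta s_t^2+\tfrac12\beta\|a-x^\star\|^2\le\tfrac32\beta s_t^2+\lambda\Delta(a).$$

All step sizes are at most $1/(\alpha k)$, and $\Pi$ is nonexpansive. Hence

$$\mathbb E[s_{t+1}^2\mid\text{past}]\le\theta s_t^2+v,\qquad v:=\frac{G^2+2(1+\lambda)\alpha k\Delta(a)}{\alpha^2k^2},$$

where $\theta=1$ in the frozen run and $\theta=1+3\lambda/k$ in the true run. In both cases $\theta^{h-1}\le e^3$.

Put $Z_t=\theta^{1-t}s_t^2$. For each $U$, the process $Z_t+v(U-t)$, $0\le t\le U$, is a nonnegative supermartingale with initial value $vU$. An abort at a time $t\in(U/2,U]$ with $t\le h$ forces

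$$Z_t>\frac{e^{-3}\,\Gamma^2U}{2\alpha^2k^2}.$$

By the maximal inequality, this has probability at most $2e^3v\alpha^2k^2/\Gamma^2$. Sum over the at most $\ell$ values $U=1,2,4,\dots,k$, and use $2e^3<41$. $\blacksquare$

### B.3 The Number of Trials

For the analysis, let the algorithm continue beyond round $N$.

**Lemma 4.** *Each trial continues forever with probability at least $\frac16(e^2m)^{-\lambda^2/2}$.*

*Proof.* Until it aborts, the search phase is exactly iteration (3) started at $n=1$. Consider the uninterrupted iterates $x_1,\dots,x_m$. Let $E$ be the event that none of the $J$ search blocks triggers (4) and that $q_m(x_m)\le1/4$.

We use Theorem 1 of Shamir and Zhang (2013). For projected stochastic gradient descent on an $\alpha$-strongly convex function, with steps $1/(\alpha n)$ and unbiased gradients of second moment at most $G^2$, the expected suboptimality of the $k$th iterate is at most $17G^2(1+\ln k)/(\alpha k)$ for $k>1$. The same bound holds at $k=1$, because $\Delta\le G^2/(2\alpha)$. Thus, in the frozen run,

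$$\mathbb E_Q\,q_k(x_k)\le\frac{41\cdot35\,(1+\lambda)\ell^2G^2}{\Gamma^2}\le\frac1{2\ell^2}.$$

Lemma 3, a union bound and Markov's inequality give

$$Q(E^c)\le\frac{J+4}{2\ell^2}\le\frac1\ell\le\frac1{2+\ln m}.$$

By (7), $P(E)\ge\frac14(e^2m)^{-\lambda^2/2}$.

On $E$, the trial enters the hold phase with $a=x_m$. Given $a$, the hold blocks are independent, and by Lemma 3 each aborts with probability at most $1/4$. The number of completions minus the number of aborts is a random walk started at zero. It reaches $-1$ with probability at most $(1/4)/(3/4)=1/3$. $\blacksquare$

### B.4 Proof of Theorem 2

By Lemma 4, the expected number of trials is at most

$$6(e^2m)^{\lambda^2/2}\le6M^{\lambda^2/2}=6N/M .$$

Consider a trial in which $j$ hold blocks are completed by round $N$. By that round it has started at most $J$ search blocks and at most $2j+1$ hold blocks. Over all trials, at most $(1+\lambda)N/m$ hold blocks are completed by round $N$.

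Since $m>M/(2e^2)$, the expected number of blocks started by round $N$ is at most

$$\big(6\ell+4e^2(1+\lambda)\big)\frac NM .$$

Whether a block starts by round $N$ is determined before it begins, and $\rho\ge0$. We may therefore multiply this count by the bound in Lemma 2. Substituting $\Gamma^2$ and using $\ell\le\log_2M$ proves the theorem. $\blacksquare$

## C Complete Proofs of Section 6

### C.1 Proof of Theorem 3

Let $d=\lceil\lambda^2\rceil-1$, so that $4\le d<\lambda^2$. Define $\sigma,r,L>0$ by

$$\sigma^2=\frac{G^2}{2\alpha^2}\Big(\frac1d+\frac1{\lambda^2}\Big),\qquad r^2=\frac{G^2}{2\alpha^2}\Big(\frac1d-\frac1{\lambda^2}\Big),\qquad L=B\sigma>1 .$$

Let $\mathcal X=[0,r]^d$. Given any $L$-Lipschitz map $T:\mathcal X\to\mathcal X$, put

$$p_x=\mathcal N(T(x),\sigma^2I),\qquad c(z,y)=\tfrac\alpha2\|y-z\|^2 .$$

The gradient has second moment at most $\alpha^2d(r^2+\sigma^2)=G^2$. Also,

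$$\mathrm{KL}(p_x\|p_y)=\frac{\|T(x)-T(y)\|^2}{2\sigma^2}\le\frac{B^2}2\|x-y\|^2 .$$

The problem is therefore KL-regular, and $\rho(x)=\frac\alpha2\|x-T(x)\|^2$.

A *discrete Brouwer function* is a map $\varphi:\{0,\dots,n\}^d\to\{0,\pm e_1,\dots,\pm e_d\}$ with two properties: $v+\varphi(v)$ always lies in the grid, and no two grid points at $\ell_\infty$-distance one have opposite nonzero values. Such a function has a zero. Chen and Teng (2007) prove that, for fixed $d$ and all sufficiently large $n$, finding a zero with probability at least $2/3$ requires $c_dn^{d-1}$ queries, where $c_d>0$.

Let $\bar\varphi$ be the multilinear interpolation of $\varphi$. It is $2\sqrt d$-Lipschitz. Moreover, $u+\bar\varphi(u)\in[0,n]^d$, because this point is a convex combination of points $v+\varphi(v)$. With $\theta=\min\{1,(L-1)/(2\sqrt d)\}$, the map

$$T(x)=x+\frac{\theta r}n\,\bar\varphi\Big(\frac{nx}r\Big)$$

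is therefore an $L$-Lipschitz self-map of $\mathcal X$. One round of feedback can be simulated by querying the $2^d$ vertices of a cell containing $nx/r$.

If none of these vertices is a zero, their values cannot cancel, so $\|\bar\varphi(nx/r)\|_1=1$. In that case,

$$\rho(x)\ge\epsilon_n:=\frac{\alpha\theta^2r^2}{2dn^2}.$$

Suppose a learner had expected regret at most $N\epsilon_n/3$ on every such instance. By Markov's inequality, the simulation would find a zero with probability at least $2/3$, using $2^dN$ queries. This is impossible when $n=\lceil C_dN^{1/(d-1)}\rceil$ with $C_d$ large enough. Finally, $\alpha r^2$ equals $G^2/\alpha$ times a positive function of $\lambda$, which gives the stated bound. $\blacksquare$

### C.2 Proof of Theorem 4

We use a path construction in the tradition of Lin and Sternfeld (1985) and Hirsch et al. (1989), hidden along random directions as in Carmon et al. (2020). Its values are sparse, which lets us realize it with Hellinger-Lipschitz distributions.

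#### C.2.1 A sparse map

**Lemma 5.** *For each $K\ge1$, there is a map $S:\mathbb R^{\{0,\dots,K\}}\to\mathbb R^{\{0,\dots,K\}}$, Lipschitz in $\|\cdot\|_\infty$ with an absolute constant, such that:*

1. *$S(u)$ is a probability vector with at most three nonzero entries;*
2. *if $u_j=0$ for all $j>i$, where $i\ge 0$, then $S(u)_j=0$ for all $j>i+2$;*
3. *if $u_K=0$, then $\|S(u)-u\|_\infty\ge1/32$.*

*Proof.* Let $\gamma$ be the piecewise linear curve with $\gamma(j)=e_j$ for $j=0,\dots,K$, extended by constants outside $[0,K]$. Let $\delta(u)$ be the $\ell_\infty$-distance from $u$ to the curve.

Suppose $\delta(u)<3/16$. Then all coordinates of $u$ exceeding $1/4$ belong to one pair of consecutive indices, and one of them exceeds $5/16$. Hence

$$t(u):=\frac{\sum_jj\,(u_j-1/4)_+}{\sum_j(u_j-1/4)_+}$$

is well defined and locally Lipschitz on this open set, with an absolute constant.

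Define two continuous profiles, each linear on the one interval not specified:

- $\omega=2$ on $[0,1/32]$ and $\omega=-2$ on $[1/16,\infty)$;
- $\kappa=1$ on $[0,1/16]$ and $\kappa=0$ on $[1/8,\infty)$.

Writing $\delta=\delta(u)$, set

$$S(u)=\kappa(\delta)\,\gamma\big(t(u)+\omega(\delta)\big)+(1-\kappa(\delta))\,e_0,$$

which means $S(u)=e_0$ when $\delta\ge1/8$. This map is locally Lipschitz everywhere with an absolute constant, hence globally Lipschitz. Properties 1 and 2 are immediate.

For property 3, whenever $\delta<1/8$, choose a nearest point $\gamma(s)$ with $s\in[0,K]$ and an integer $j$ nearest to $s$. Then $u_j\ge3/8$, so $j<K$, and $|t(u)-j|\le1$. There are three cases.

- **$\delta\le1/32$.** Here $t(u)+2\ge j+1$, so $S(u)_j=0$.
- **$1/32<\delta\le1/16$, or $\delta\ge1/8$.** Here $S(u)$ lies on the curve, so $\|S(u)-u\|_\infty\ge\delta$.
- **$1/16<\delta<1/8$.** Here $t(u)-2\le j-1$. If $j\ge1$, then $S(u)_j=0$. If $j=0$, then $S(u)=e_0$ lies on the curve.

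Each case gives the required bound. $\blacksquare$

#### C.2.2 The instance

Let $K=2N$ and $\eta=1/200$. Draw $v_0,\dots,v_K$ independently and uniformly from the unit sphere. For $x$ in the unit ball, define

$$\psi_j(x)=(\langle v_j,x\rangle-\eta)_+,\qquad s_j(x)=S(\psi(x))_j,\qquad w_j(x)=\frac{s_j(x)^2}{s_j(x)+\eta}.$$

Under $p_x$, let $z=2v_j$ with probability $w_j(x)/2$, and let $z=0$ otherwise. Take $c(z,y)=\frac12\|y-z\|^2$. Conditions 1 and 2 hold with $\alpha=1$ and $G=3$, and

$$T(x)=\sum_jw_j(x)v_j,\qquad\rho(x)=\tfrac12\|x-T(x)\|^2 .$$

The map $\psi$ is $1$-Lipschitz into $\ell_\infty$, and $s\mapsto s/\sqrt{s+\eta}$ is $\eta^{-1/2}$-Lipschitz on $[0,\infty)$. Hence each $\sqrt{w_j}$ is Lipschitz with an absolute constant. For any two decisions, at most six of the $w_j$ are nonzero at either one. The probability of $z=0$ is at least $1/2$, so its square root is also Lipschitz with an absolute constant. Thus (1) holds with an absolute $B_0$.

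Suppose that $|\langle v_i,v_j\rangle|\le\eta$ for all $i\ne j$. Since $|w_j-s_j|\le\eta$ and $\sum_jw_j\le1$, we have $\|\psi(T(x))-S(\psi(x))\|_\infty\le3\eta$. Whenever $\psi_K(x)=0$, Lemma 5 then gives

$$\|x-T(x)\|\ge\|\psi(x)-\psi(T(x))\|_\infty\ge\frac1{32}-3\eta\ge\frac1{64}. \tag{8}$$

#### C.2.3 The interaction

Consider a modified interaction in which the answer in round $n$ is computed after setting $\psi_j(x_n)$ to zero for all $j>2(n-1)$. By property 2 and induction, $x_n$ depends only on the learner's seed and on $v_0,\dots,v_{2(n-1)}$.

A uniform unit vector $v$ independent of $x$, with $\|x\|\le1$, satisfies $\Pr(\langle v,x\rangle>\eta)\le e^{-d\eta^2/2}$. Therefore, except with probability $2(K+1)^2e^{-d\eta^2/2}$, both of the following hold:

- $|\langle v_i,v_j\rangle|\le\eta$ for all $i\ne j$;
- $\psi_j(x_n)=0$ for all $n\le N$ and all $j>2(n-1)$.

For suitable absolute $c$ and $d_0$, the exceptional probability is at most $1/2$ whenever $d\ge d_0$ and $N\le e^{cd}$.

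Outside the exceptional event, the modified and true interactions coincide, and (8) gives $\rho(x_n)\ge2^{-13}$ in every round. The expected regret, averaged over the $v_j$, is at least $2^{-14}N$. Some fixed choice of the $v_j$ attains this bound. $\blacksquare$

## D Complete Proof of Section 7

Choose $\lambda$ and $\alpha$ by

$$\lambda^2+2=\frac{\ln N}{2\ln\ln N},\qquad\alpha=\frac{2GB}\lambda .$$

Take $N$ large enough that $\lambda\ge2BD$, so that $\alpha D\le G$. Fix $x_0\in\mathcal X$ and add $\frac\alpha2\|y-x_0\|^2$ to every loss. The resulting problem is $(\alpha,2G,B)$-KL-regular with ratio $\lambda$, and $M=(\ln N)^4$.

By Theorem 2, its expected dynamic regret is at most

$$C(1+\lambda)^4\,\frac{2G\lambda}B\cdot\frac{N(1+4\ln\ln N)^5}{(\ln N)^4}=\frac GB\cdot o\Big(\frac N{\ln N}\Big).$$

At every point, the original gap exceeds the regularized gap by at most $\alpha D^2/2$. Over $N$ rounds this adds

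$$\frac{GBD^2N}\lambda=(\sqrt2+o(1))\,GBD^2\,N\sqrt{\frac{\ln\ln N}{\ln N}} .$$

The sum satisfies the bound in Corollary 3 once $N$ exceeds a threshold depending only on $BD$. $\blacksquare$
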